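# RELATIVE-ERROR APPROXIMATION OF ARBITRARY RANDOM WALKS BY INFINITELY DIVISIBLE LAWS

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $S_n$ be a sum of $n$ independent and identically distributed real random variables, about whose law nothing is assumed. We ask how well a single infinitely divisible law can match, in relative error, all tail probabilities of $S_n$ down to the level $e^{-L}$. For every $\delta>0$, large $n$, and $(\log n)^4\le L\le n^{1/2-\delta}$, we show that the best error which can be guaranteed for all increment laws has exact order $(L^2/n)^{2/3}$, with constants depending only on $\delta$. This worst-case error tends to 0 if and only if $L=o(\sqrt n)$. We thus obtain a large deviation form of Kolmogorov's uniform limit theorem, and an assumption-free counterpart of the approximations that guide importance sampling for heavy-tailed random walks. When $\log n\le L=o(\sqrt n)$, an explicit compound Poisson process with drift has relative error $O((L^2/n)^{1/4})$. This last bound also holds for knock-in events monitored at a fixed number of equally spaced dates.

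*Keywords:* Random walk; large deviations; relative error; infinitely divisible law; uniform limit theorem; rare-event simulation

2020 Mathematics Subject Classification: Primary 60F10; 60G50; 60E07. Secondary 65C05

## 1. Introduction

This paper determines how accurately the small tail probabilities of an arbitrary random walk can be reproduced by an infinitely divisible (ID) law. Accuracy is measured relative to the probability being approximated.

Approximations of this kind are the raw material of rare-event simulation. Let $S_n=X_1+\cdots+X_n$, where the $X_i$ are independent and identically distributed (i.i.d.) with law $F$. The zero-variance change of measure for $\{S_n>b\}$ is built from tail probabilities of the walk. The first algorithm of Blanchet and Liu (2008) imitates it by substituting the formula

$$P(S_n>b)\approx P(N(0,n)>b)+nP(X_1>b)$$

for standardized regularly varying increments; see Nagaev (1969) and Rozovskii (1989). Their second algorithm, which they extend to a knock-in option, uses a mixture that separates large increments from ordinary ones. Later samplers, such as those of Murthy *et al.* (2014) and Chen *et al.* (2019), rest on the same picture: even on rare events, the walk looks like a Gaussian variable plus a Poisson number of jumps. In particular, it looks like an ID variable. We ask whether this needs any hypothesis on $F$, and how far into the tails it can hold.

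For absolute errors the answer is classical. Kolmogorov (1956) proved that the distribution function of $S_n$ is close to an ID one, uniformly in $F$. Le Cam (1965) obtained the rate $n^{-1/3}$ with a shifted compound Poisson law, and Meshalkin (1961) derived lower bounds from binomial laws. Arak (1981) proved that the optimal rate is $n^{-2/3}$. We refer to Arak and Zaitsev (1988) for this theory, and to Götze *et al.* (2015) and Götze and Zaitsev (2021) for later work. Arak's theorem gives a vanishing relative error only for probabilities much larger than $n^{-2/3}$.

Ratio estimates further in the tails have needed assumptions. Examples are exponential moments in Cramér (1938), subexponentiality in Denisov *et al.* (2008), and convergence of normalized Laplace transforms in Féray *et al.* (2016). For arbitrary $F$, Hahn and Klass (1997) constructed a quantity $B$ with $cB^2\le P(S_n\ge b)\le 2B$. For symmetric summands, Klass and Nowicki (2007) located quantiles up to constant factors. Neither result gives a ratio tending to 1, and we know of no earlier result that does so for all $F$ beyond the range of Arak's theorem.

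Our main result, Theorem 2, concerns the smallest relative error $\psi(n,L)$ that can be guaranteed, for every $F$, simultaneously for all tail probabilities down to $e^{-L}$. For large $n$,

$$\psi(n,L)\asymp\Big(\frac{L^2}{n}\Big)^{2/3}\qquad\text{if }(\log n)^4\le L\le n^{1/2-\delta},$$

with constants depending only on $\delta>0$. Moreover, $\psi(n,L_n)\to0$ exactly when $L_n=o(\sqrt n)$. So Kolmogorov's theorem holds in ratio form down to probabilities $\exp(-o(\sqrt n))$, and no further. For polynomially small probabilities, which are those studied by Blanchet and Liu, Arak's rate survives as a *relative* error, up to a factor $(\log n)^{16/3}$.

The law attaining the optimal rate depends on the arithmetic of $F$. Theorem 3 gives two explicit approximations with weaker rates, which also cover knock-in events with a fixed number of equally spaced monitoring dates. One of them shows that, for polynomially rare events of this type and a fixed relative precision, all but about $(\log n)^3$ increments may be replaced by Gaussian ones. These are approximation theorems; we do not prove variance bounds for a particular sampler.

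The proof of the optimal rate has three steps. First, we write $F$ as a mixture of a small arbitrary part and a main part that lives on a lattice of bounded dimension. The use of arithmetic structure here follows Arak (1981). Second, we build an ID law on that lattice whose first three cumulants match those of a sum of $n$ increments from the main part. Corrections of this type were used for the binomial law by Meshalkin (1961) and Presman (1983). Ours comes from an explicit formula involving three independent increments. Third, we compare tails by Fourier inversion under exponential tilting. An elementary smoothing inequality in relative error, Lemma 1, connects the steps.

Section 2 states the main theorem and proves the smoothing inequality. Section 3 carries out the first step and Section 4 the other two. Section 5 treats path-dependent events. Section 6 proves the lower bound.

## 2. Uniform approximation in relative error

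Products and powers of laws are convolutions. A prime on a random variable denotes an independent copy. A half-line may be open or closed and may point in either direction. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $\delta$ in Sections 3 and 4 and on $m$ in Section 5. The same convention applies to the phrase 'for large $n$', and we always take $n$ large.

We recall the absolute-error result for comparison. It is not used in the proofs.

**Theorem 1.** (Arak (1981).) *For every $F$ and $n$ there is an ID law $D$ with $|F^n(I)-D(I)|\le Cn^{-2/3}$ for all half-lines $I$. The order $n^{-2/3}$ cannot be improved.*

For $L\ge1$, define

$$d_L(P_1,P_2)=\sup_{I\text{ half-line}}\left|\log\frac{P_1(I)+e^{-L}}{P_2(I)+e^{-L}}\right|,\qquad \psi(n,L)=\sup_F\ \inf_{D\text{ ID}}\ d_L(F^n,D).$$

If $d_L(P_1,P_2)=\kappa\le1$ then

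$$|P_1(I)-P_2(I)|\le2\kappa\,(P_1(I)+e^{-L}).\tag{1}$$

Hence the relative error is at most $4\kappa$ whenever $P_1(I)\ge e^{-L}$.

**Theorem 2.**

(i) *For every $\delta>0$ there is $C_\delta$ such that, for large $n$ and $(\log n)^4\le L\le n^{1/2-\delta}$,*
$$\psi(n,L)\le C_\delta\,(L^2/n)^{2/3}.$$

(ii) *For large $n$ and $\log n\le L\le\sqrt n$, we have $\psi(n,L)\ge c\,(L^2/n)^{2/3}$.*

(iii) *For any sequence $L_n\ge1$, we have $\psi(n,L_n)\to0$ if and only if $L_n=o(\sqrt n)$.*

We do not determine the exact order of $\psi$ outside the range in (i).

The function $d_L$ is a metric and is nondecreasing in $L$. A bound on $d_L$ is preserved under mixing with common weights, and hence under convolution with a common law. From now on $L\ge\log n$. Altering a variable on an event of probability $O(e^{-2L})$ then costs $O(1/n)$ in $d_L$.

Let $Q(Z,h)=\sup_bP(b\le Z\le b+h)$ and $r=\lceil16L\rceil$.

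**Lemma 1.** *Let $S$ be a sum of at most $n$ independent variables $Z_j$.*

(i) *If $r$ of them satisfy $Q(Z_j,h)\le\kappa\le1/20$, then $d_L(S,S+y)\le C(\kappa+1/n)$ for $|y|\le h$.*

(ii) *There is an absolute constant $C_0$ such that, if $s>0$, $B\ge C_0s\sqrt L$, and $\sum_jE\min\{(Z_j-Z_j')^2,s^2\}\ge B^2$, then*
$$d_L(S,S+y)\le C(s+|y|)\sqrt L/B\qquad\text{for all }y.$$

*Proof.* (i) Call these variables $Z_1,\dots,Z_r$, and let $m_j$ be a median of $Z_j$. Put $I=(b-h,b]$. If $S\in I$ and $Z_j\le m_j$, then $S-Z_j>b-h-m_j$. By independence,

$$P(S\in I,\ Z_j\le m_j)\le\kappa P(S-Z_j>b-h-m_j)\le2\kappa P(S>b-h).$$

By Hoeffding's inequality, at least $r/4$ of the events $\{Z_j\le m_j\}$ occur, except with probability $e^{-r/8}\le e^{-2L}$. Summing over $j$ gives $P(S\in I)\le8\kappa P(S>b-h)+e^{-2L}$. Therefore

$$P(S>b)+e^{-L}\ge(1-8\kappa-e^{-L})\,(P(S>b-h)+e^{-L}).$$

The same argument applies to $-S$, and closed half-lines are limits of open ones.

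(ii) Each term of the given sum is at most $s^2\le B^2/(2r)$. We can therefore form $r$ disjoint groups, each contributing at least $B^2/(2r)$. The inequality of Esseen (1968) states that, for independent variables,

$$Q\Big(\sum Z_j,s\Big)\le Cs\Big(\sum E\min\{(Z_j-Z_j')^2,s^2\}\Big)^{-1/2}.$$

So (i) applies to the group sums with $h=s$ and $\kappa=Cs\sqrt L/B$. Note that $1/n\le s/B$, because $B^2\le ns^2$. Now split $y$ into $\lceil|y|/s\rceil$ steps. ∎

**Lemma 2.** *Let $q\le1/4$ and $nq\ge64L$. Let $\beta_k$ and $\pi_k$ be the probabilities of the binomial$(n,q)$ and Poisson$(nq)$ laws, and put $\mathcal K=\{k:|k-nq|\le4\sqrt{nqL}\}$. Both laws give mass at most $2e^{-2L}$ to the complement of $\mathcal K$. For $k\in\mathcal K$, we have $nq/2\le k\le3nq/2$ and $|\log(\beta_k/\pi_k)|\le CqL$.*

*Proof.* The first claim follows from Bernstein's inequality. For the last, apply Stirling's formula to

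$$\beta_k/\pi_k=P(\mathrm{Poisson}(n-nq)=n-k)/P(\mathrm{Poisson}(n)=n).$$

This gives $|\log(\beta_k/\pi_k)|\le C((k-nq)^2+k+1)/n$. ∎

Finally, we recall Kolmogorov's decomposition. Write $X=F^{-1}(\Omega)$ with $\Omega$ uniform on $(0,1)$, and call $X$ *central at level $q$* if $q/2\le\Omega\le1-q/2$. This gives

$$F=(1-q)U_q+qV_q.\tag{2}$$

The law $U_q$ of a central increment lives on an interval of length $s_q=F^{-1}(1-q/2)-F^{-1}(q/2)$. Two independent draws from $V_q$ are at least $s_q$ apart with probability at least $1/2$.

## 3. Mixtures and lattice structure

In this section and the next, $\lambda=\log n$ and $\lambda^4\le L\le n^{1/2-\delta}$. Define

$$M=(nL)^{1/3},\quad p=\frac Mn,\quad p_0=\frac p{\lambda^3},\quad\eta=\sqrt{\frac LM},\quad\varepsilon=\eta^4=pL=\Big(\frac{L^2}n\Big)^{2/3}.\tag{3}$$

We write $A\lesssim B$ for $A\le C\lambda^CB$. Since $\eta\le n^{-\delta/3}$, a bound $A\lesssim\eta B$ implies that $A=o(B)$.

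Part (ii) of the next lemma is a version of Arak's inverse principle; see Theorem 4 of Götze *et al.* (2015). We include a short proof. Let $n_1=\lfloor n/r\rfloor$.

**Lemma 3.** *After a modification of $F$ that moves $F^n$ by at most $C/n$ in $d_L$, the following hold.*

(i) *The law $F^{n_1}$ has an atom of mass at least $n^{-3}$.*

(ii) *There are $d\le C\lambda$, $u\in\mathbb R^d$, and $x_0\in\mathbb R$ such that $F$ gives mass at least $1-C\lambda L/n$ to the set $x_0+K(u)$, where $K(u)=\{u\cdot\xi:\xi\in\{-1,0,1\}^d\}$.*

*Proof.* (i) Let $2h=\inf\{y\ge0:Q(S_{n_1},y)>1/n\}$. If $h=0$, right continuity of $Q$ gives an atom of mass at least $1/n$. Otherwise, round each increment down to a multiple of $h/n$. This moves $S_n$ by at most $h$, which costs $C/n$ by Lemma 1(i) applied to $r$ blocks of length $n_1$. With probability greater than $1/n$, the rounded $S_{n_1}$ lies in a fixed interval of length $4h$. That interval contains at most $4n+1$ grid points.

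(ii) Put $d_0=\lceil\log_2(4n^3)\rceil$ and $\beta=8d_0/n_1$. Suppose that $P(X-X'\notin K(u))>\beta$ for every list $u$ of length less than $d_0$, including the empty list. Scan the pairs $(X_i,X_i')$, $i\le n_1$. Append $|X_i-X_i'|$ to the list whenever it is not in the current $K(u)$. By Chernoff's bound, the list reaches length $d_0$ except with probability $e^{-d_0}$, and its subset sums are then distinct.

The list depends only on the unordered pairs. Given these, each $X_i$ is an independent fair choice from its pair. So every atom of $S_{n_1}$ has mass at most $2^{-d_0}+e^{-d_0}<n^{-3}$, contrary to (i). Hence some $u$ has $P(X-X'\notin K(u))\le\beta$, and Fubini's theorem provides a suitable value $x_0$ of $X'$. ∎

We next replace $u$ by integer weights, using the classical argument for threshold functions of Muroga *et al.* (1961). Let $\mathcal Z$ be the real span of $\{y\in\mathbb Z^d:|y|_\infty\le2n,\ u\cdot y=0\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal Z^\perp$, so that $u\cdot\Pi y=u\cdot y$.

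**Lemma 4.** *There is $\bar u\in\mathbb Z^d\cap\mathcal Z^\perp$, with $W:=1+|\bar u|_1\le e^{C\lambda^2}$, such that $\bar u\cdot y$ and $u\cdot y$ have the same sign, possibly zero, for every $y\in\Pi\mathbb Z^d$ of Euclidean norm at most $2n^2$.*

*Proof.* For each $y\in\mathbb Z^d$ with $|y|_\infty\le3n^2$, impose $v\cdot y\ge1$, $v\cdot y=0$, or $v\cdot y\le-1$, according to the sign of $u\cdot y$. The resulting polyhedron contains a multiple of $u$ and contains no line, so it has a vertex. By Cramer's rule, a positive multiple $\bar u$ of this vertex has integer entries bounded by $d!(3n^2)^d$. The constraints give $\bar u\perp\mathcal Z$.

Now let $y\in\Pi\mathbb Z^d$ with $|y|\le2n^2$. Reduce an integer preimage of $y$ modulo a basis of $\mathcal Z$ chosen among its defining vectors. This gives an integer preimage of norm at most $2n^2+2nd^{3/2}\le3n^2$, to which the constraints apply. ∎

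Start with $U$ equal to $U_p$ conditioned on $x_0+K(u)$. Fix a representation $x_0+u\cdot\xi$ of each point of this set, and put $x=\bar u\cdot\xi\in\mathbb Z$. For the current law $U$, let $\sigma^2$ and $s_x$ be the variance of $x$ and the diameter of its support, and define

$$\rho(t)^2=nE\big(1-\cos t(x-x')\big).$$

Call $t\in[-\pi,\pi]$ *resonant* if $\rho(t)\le\lambda$. The following procedure discards a little mass and attaches extra coordinates that describe all resonances.

**Algorithm 1.** Maintain frequencies $t_1,\dots,t_J$ and a vector $Y=(\Pi\xi,\ell_1,\dots,\ell_J)$, starting with $J=0$. Perform any of the following moves for as long as one is available.

(a) If $s_x>4\sigma/\sqrt{p_0}$, condition $U$ on $|x-Ex|\le\sigma/\sqrt{p_0}$.

(b) If a proper affine subspace of the affine hull of the support of $Y$ has probability at least $1-p_0$, condition $U$ on it.

(c) Suppose that a resonant $t$ is not within $1/(nW)$, modulo $2\pi$, of any sum $\sum_j\epsilon_jt_j$ with $\epsilon_j\in\{-1,0,1\}$. Put $t_{J+1}=t$. Choose $x_*$ with $nE(1-\cos t(x-x_*))\le\lambda^2$. Let $\ell_{J+1}\in(-\pi,\pi]$ be congruent to $t(x-x_*)$ modulo $2\pi$, so that $nE\ell_{J+1}^2\le5\lambda^2$. Condition $U$ on $\ell_{J+1}^2\le5\lambda^2/(np_0)$, and increase $J$ by 1.

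**Lemma 5.** *Algorithm 1 stops after at most $C\lambda^2$ moves. At that point*

$$F=(1-q)U+qV,\qquad p\le q\le2p,\qquad V\ge V_p/2,\tag{4}$$

*and $nE\ell_j^2\le10\lambda^2$ and $\ell_j^2\le5\lambda^5/M$ for every $j$. The support of $Y$ has affine dimension less than $d_1=\lceil40/\delta\rceil$.*

*Proof.* Move (a) at least halves the integer $s_x\le2W$, so it occurs at most $C\lambda^2$ times. The $2^J$ subset sums of the $t_j$ are $1/(nW)$-separated modulo $2\pi$. Hence $2^J\le2\pi nW$ and $J\le C\lambda^2$; this is the usual count for dissociated sets, as in Chang (2002). Move (b) lowers the affine dimension, which only move (c) can raise, and by at most 1. So move (b) occurs at most $d+J$ times.

Each move discards a fraction at most $p_0$, by Chebyshev's or Markov's inequality in cases (a) and (c). Thus $q\le p+C\lambda L/n+C\lambda^2p_0\le2p$. Since $qV\ge pV_p$, we obtain (4). Later conditioning increases $E\ell_j^2$ by a factor of at most 2.

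It remains to bound the dimension. Put $n_2=\lfloor n_1/2\rfloor$. Among $n_1$ draws from (4), at least $n_2$ come from $U$, except with probability $e^{-cn_1}$. By Lemma 3(i), $U^{n_2}$ has an atom of mass at least $n^{-4}$.

Consider $Y_1+\cdots+Y_{n_2}$ on the event corresponding to this atom. Its first component is constant, by the definition of $\mathcal Z$. So the sum of the $x$-values is constant, and each $\ell_j$-sum is constant modulo $2\pi$. Unconditionally, each $\ell_j$-sum has variance at most $\lambda^2/L\le\lambda^{-2}$ and terms of size $\lesssim M^{-1/2}$. By Bernstein's inequality, it is within 1 of its mean except with probability $2e^{-c\lambda^2}$. Consequently, $Y_1+\cdots+Y_{n_2}$ has an atom of mass at least $n^{-5}$.

Suppose that the dimension is at least $d_1$. We contradict the last statement by an argument of Halász (1977), in the form given by Ferber *et al.* (2022). Pair the summands. Since move (b) is unavailable, a pair difference avoids any given subspace of dimension less than $d_1$ with probability at least $p_0$. Also $n_2p_0\ge n^{\delta/2}$. Put $l=\lceil n^{\delta/3}\rceil$. Except with probability $\exp(-cn^{\delta/2})$, a greedy scan finds $2l$ disjoint groups, each consisting of $d_1$ linearly independent differences.

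Given the unordered pairs, each group contributes an independent uniform subset sum of its differences, up to a constant. Let $f_i$ be the characteristic function of this subset sum, on the compact dual of the discrete group generated by all the differences. By linear independence,

$$\int|f_i|^{2l}=\Big(4^{-l}\binom{2l}{l}\Big)^{d_1}\le l^{-d_1/2}.$$

Fourier inversion and Hölder's inequality bound every conditional atom by $\int\prod_{i\le2l}|f_i|\le l^{-d_1/2}\le n^{-6}$. This is the required contradiction. ∎

## 4. Accuracy via cumulant matching

We now construct the ID law. It must live on the same group as the increments, so that it has the same resonances.

**Proposition 1.** *Let $Y$ have finite support containing 0. Let $\Gamma$ be the group generated by the support, and let $\mathcal E$ be its real span, of dimension at most $d_1$. Suppose that every proper affine subspace of $\mathcal E$ has probability at most $1-p_0$. Let $N$ be a seminorm on $\mathcal E$ with*

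$$N(Y-Y')\le a,\qquad nE\,N(Y-Y')^2\le A,\qquad\text{where }n^{-1/2}\le a\le1\le A.$$

*Then there are $\gamma\in\Gamma$ and a finite measure $\nu$ on $\Gamma$ such that the sum $T_0$ of $\gamma$ and a compound Poisson vector with Lévy measure $\nu$ has the following properties.*

(i) *We have $ET_0=nEY$ and $\nu(\Gamma)\le n$. Every jump $y$ is a sum of at most $C\sqrt n$ differences of support points, and $N(y)\le Ca$.*

(ii) *For every real linear functional $f$,*
$$\int(1-\cos f)\,d\nu\ge\frac n{12}E\big(1-\cos f(Y-Y')\big)-C.$$

(iii) *If $z:\mathcal E\to\mathbb C$ is real-linear, $|z|\le\omega N$, and $\omega a\le c$, then $Ee^{z(T_0)}=(Ee^{z(Y)})^ne^{\vartheta}$, where*
$$|\vartheta|\le C\omega^4A^2/n+C\max|z(Y-Y')|^4.$$

*Proof. Step 1: the jumps.* Take three independent copies of $Y$, and put $a_i=N(Y_i-EY)+n^{-1/2}\le2a$. Relabel them so that $a_1\ge a_2\ge a_3$, and set

$$v=Y_2-Y_3,\qquad w=Y_1-\frac{Y_2+Y_3}2,\qquad j=\Big\lceil\frac{4a_1}{a_2}\Big\rceil,\qquad\kappa=\frac1{6(j^2+2)}.$$

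Write $[y]$ for a point mass and $[y\pm\tilde y]$ for the average of the two indicated point masses. Define the random measure

$$\mu=\Big(\frac13-16\kappa\Big)\Big[w\pm\frac v2\Big]+\kappa\,[-2w\pm jv]+3\kappa\,[2w]+6\kappa\,[\pm v].\tag{5}$$

Since $j\ge4$, the first coefficient is at least $1/6$. The points $w\pm v/2$ are $Y_1-Y_3$ and $Y_1-Y_2$, so $\mu$ lives on $\Gamma$. Its total mass is at most $1/3$, its atoms have seminorm at most $Ca_1$, and $j\le C\sqrt n$. Direct expansion gives

$$\int z^2\,d\mu=\frac{z(w)^2}3+\frac{z(v)^2}4,\qquad\int z^3\,d\mu=\frac{z(w)^3}3-\frac{3z(w)z(v)^2}4.\tag{6}$$

Put $\zeta_i=z(Y_i-EY)$, let $\bar\zeta$ be their average, and let $\zeta=z(Y-EY)$. The right-hand sides of (6) equal $\frac12\sum(\zeta_i-\bar\zeta)^2$ and $\frac32\sum(\zeta_i-\bar\zeta)^3$. These are Fisher's $k$-statistics. They do not depend on the labelling, and their expectations are $E\zeta^2$ and $E\zeta^3$.

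Let $R(y)=e^y-1-y-y^2/2-y^3/6$. On bounded sets, $R$ and its first two derivatives are $O(|y|^4)$, $O(|y|^3)$, and $O(|y|^2)$. Since $\kappa\le a_2^2/a_1^2$, Taylor's formula gives the following, each time with error $O(\omega^4a_1^2a_2^2)$:

$$3\int R(z)\,d\mu\approx R(z(w))\approx R(\zeta_1)-R'(\zeta_1)\frac{\zeta_2+\zeta_3}2\approx\sum_{i=1}^3\Big(R(\zeta_i)-\frac{R'(\zeta_i)}2\sum_{l\ne i}\zeta_l\Big).$$

The last sum does not depend on the labelling and has expectation $3ER(\zeta)$. Bounding $a_1^2a_2^2$ by the sum over all three pairs gives $Ea_1^2a_2^2\le CA^2/n^2$. Also,

$$\log Ee^\zeta=E\zeta^2/2+E\zeta^3/6+ER(\zeta)+O(\omega^4A^2/n^2).$$

With $\nu_0=nE\mu$ and $\gamma_0=nEY-\int y\,\nu_0(dy)$, we conclude that

$$n\log Ee^{z(Y)}=z(\gamma_0)+\int(e^z-1)\,d\nu_0+O(\omega^4A^2/n).\tag{7}$$

*Step 2: moving the drift into $\Gamma$.* Let $\nu_1=\frac n{12}E([Y_1-Y_2]+[Y_1-Y_3])\le\nu_0$. Suppose that $g\ge0$ is even and satisfies $g(y+\tilde y)\le2g(y)+2g(\tilde y)$. Then $g(Y_1-Y_2)+g(Y_1-Y_3)$ is at least one third of the sum over all three pairs, so

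$$\int g\,d\nu_1\ge\frac n{12}Eg(Y-Y').\tag{8}$$

This applies to $g=1-\cos f$. It also applies to the indicator of the complement of a proper linear subspace, which therefore has $\nu_1$-mass at least $np_0/12$. Note that $np_0\to\infty$.

Let $d_2$ be the dimension of the space of polynomials of degree at most 3 on $\mathcal E$. We choose a basis $e_1,e_2,\dots$ of $\mathcal E$ inductively. At stage $i$, take a previously unused piece of $\nu_1$ of mass $d_2$ that lies outside the span of $e_1,\dots,e_{i-1}$. By Carathéodory's theorem, this piece can be replaced by a measure on at most $d_2$ points of its support, without changing the integrals of these polynomials. One of the new atoms has mass at least 1; call it $e_i$. Each replacement changes the right-hand side of (7) by at most $C\max|z(Y-Y')|^4$.

Write $\gamma_0=\gamma-\sum\alpha_ie_i$ with $\gamma\in\Gamma$ and $0\le\alpha_i<1$. We use the identity

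$$-y=-(e^y-1)+\tfrac13(e^{-y}-1)+\tfrac16(e^{2y}-1)+O(|y|^4).$$

For each $i$, remove mass $\alpha_i$ at $e_i$, and add masses $\alpha_i/3$ at $-e_i$ and $\alpha_i/6$ at $2e_i$. Call the resulting nonnegative measure $\nu$. The identity and (7) give (iii). Step 2 preserves the mean and alters only a bounded amount of mass, so (i) holds and (ii) follows from (8). ∎

We apply the proposition to the output of Algorithm 1. Translate $Y$ so that 0 is in its support, and translate $F$ correspondingly. Let $u(y)$ and $x(y)$ be the inner products of the first component of $y$ with $u$ and $\bar u$. Let $\ell_j(y)$ denote the remaining coordinates. Then $u(Y)$ has law $U$, and

$$x(y)\in\mathbb Z,\qquad\ell_j(y)\equiv t_jx(y)\pmod{2\pi}\qquad\text{for }y\in\Gamma.\tag{9}$$

Assume for now that $\sigma>0$, and put $\sigma_n=\sigma\sqrt n$. Since move (a) is unavailable and $L\ge\lambda^4$,

$$\tau:=s_x/\sigma_n\le4\lambda^{3/2}M^{-1/2}\le\eta.\tag{10}$$

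Take $N(y)^2=x(y)^2/\sigma_n^2+\sum_j\ell_j(y)^2$. By Lemma 5, Proposition 1 applies with $A\lesssim1$ and $a\lesssim M^{-1/2}$. Let $T_0$ be the resulting vector, independent of the copies $Y_i$ of $Y$. The estimate that we need is stated next and proved at the end of the section.

**Lemma 6.** *Let $k\le3M$, $S=u(Y_1+\cdots+Y_{n-k})$, and $T=u(T_0-Y_1-\cdots-Y_k)$. Then $\operatorname{var}S\le4s_p^2/\tau^2$. For every half-line $I$, with $G=P(S\in I)$ and the convention $0\log^20=0$,*

$$|P(T\in I)-G|\le C(\varepsilon+\tau^4\log^2G)\,G+e^{-2L}.\tag{11}$$

*Proof of Theorem 2(i).* Let $D_0$ and $\bar U$ be the laws of $u(T_0)$ and $-u(Y)$. With $q$ as in (4),

$$F^n=\sum_k\beta_kV^kU^{n-k},\qquad\text{and we take}\qquad D=D_0\sum_k\pi_k(V\bar U)^k.$$

The law $D$ is ID. Since $qL\le2\varepsilon$ and $1/n\le\varepsilon$, Lemmas 2 and 3 reduce the theorem to the bound

$$d_L(V^kU^{n-k},\,V^kD_0\bar U^k)\le C\varepsilon\qquad\text{for }M/2\le k\le3M.\tag{12}$$

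If $\sigma=0$, then $U$ is a point mass at 0 by Lemma 4, and (12) is trivial with $D_0=U$. So let $\sigma>0$, in which case $s_p>0$.

By symmetry, it is enough to consider a right half-line $I$, with endpoint $b$. Let $Z$ have law $V^k$ and be independent of $S$ and $T$. Put

$$H(y)=P(Z+ES+s_py\in I)+e^{-L},\qquad G=P(S+Z\in I\mid Z),\qquad P_*=EG+e^{-L}.$$

By (4), Lemma 1(ii) applies to $Z$ with $s=s_p$ and $B^2=Ms_p^2/16$. Hence

$$|\log H(y)-\log H(0)|\le C_1\eta(1+|y|).\tag{13}$$

Let $\chi=\eta^2/\tau^2\ge1$. Jensen's inequality, (13), and the variance bound in Lemma 6 give

$$P_*=EH\big((S-ES)/s_p\big)\ge e^{-C\chi}H(0).$$

The centred summands of $S$ are bounded by $s_p$, so $Ee^{t(S-ES)/s_p}\le e^{4t^2/\tau^2}$ for $0\le t\le1$. Let $\Delta$ be the positive part of $(b-Z-ES)/s_p$. Chernoff's bound with $t=8C_1\eta$ gives $G^{1/4}\le e^{C\chi}e^{-2C_1\eta\Delta}$. Moreover, $P(\Delta<y)\le H(y)$ for $y>0$. Using (13) again,

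$$EG^{1/4}\le e^{C\chi}\int_0^\infty2C_1\eta\,e^{-2C_1\eta y}H(y)\,dy\le e^{C_2\chi}P_*.$$

Splitting according to whether $G\ge e^{-4C_2\chi}$ shows that

$$G\log^2G\le C\chi^2G+Ce^{-C_2\chi}G^{1/4}.$$

Therefore $E(G\log^2G)\le C\chi^2P_*$. Finally, apply (11) conditionally on $Z$. Since $\tau^4\chi^2=\varepsilon$ and $e^{-2L}\le\varepsilon P_*$,

$$|P(T+Z\in I)-P(S+Z\in I)|\le C\varepsilon P_*.$$

This proves (12). ∎

*Proof of Lemma 6. Step 1: passing to integers.* By Lemma 4, the same difference $y_*$ of support points maximizes both $u$ and $x$. For any difference $y$ of support points, apply Lemma 4 to the vectors $ny-jy_*$ with $|j|\le n$. This shows that $|u(y)/u(y_*)-x(y)/s_x|\le1/n$. Since $u(y_*)\le s_p$, we get $(\operatorname{var}S)^{1/2}\le s_p(1/\tau+1)\le2s_p/\tau$.

The first component of the vector defining $S$ always has norm at most $n^2$. By Proposition 1(i), the same holds for $T$ unless $T_0$ has more than $4n$ jumps, which has probability at most $e^{-n}$. On such vectors $u$ and $x$ induce the same order. It therefore suffices to prove (11) with $x$ in place of $u$ and $e^{-3L}$ in place of $e^{-2L}$. From now on, $S$ and $T$ denote these integer variables, and $\Phi(\zeta)=Ee^{\zeta S}$ and $\Psi(\zeta)=Ee^{\zeta T}$.

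*Step 2: comparing transforms.* Let $1/\sigma_n\le\theta\le\theta_*:=5\sqrt L/\sigma_n$. Then $\theta s_x\lesssim\eta$, and $\theta|x(y)|\lesssim\eta$ for every jump $y$ of $T_0$. In particular, the $\theta$-tilted law of $x$ has density between $1/2$ and 2. This and Proposition 1(ii) give

$$|\Phi(\theta+it)|\le\Phi(\theta)e^{-c\rho(t)^2},\qquad|\Psi(\theta+it)|\le C\Psi(\theta)e^{-c\rho(t)^2}.\tag{14}$$

We also have

$$\rho(t)\ge c\sigma_n|t|\qquad\text{for }|t|\le1/s_x.\tag{15}$$

We claim that, for $|t|\le\pi$,

$$\frac{|\Psi(\theta+it)-\Phi(\theta+it)|}{\Phi(\theta)}\le Ce^{-c\rho(t)^2}\times\begin{cases}\varepsilon+(\theta+|t|)^4s_x^4,&|t|\le1/s_x,\\ \lambda^C\varepsilon,&|t|>1/s_x.\end{cases}\tag{16}$$

First let $t$ be resonant. Since move (c) is unavailable, $t\equiv\sum\epsilon_jt_j+t^\circ$ modulo $2\pi$, with $|t^\circ|\le1/(nW)$. Put $z=\theta x+i(\sum\epsilon_j\ell_j+t^\circ x)$. By (9), $e^z=e^{(\theta+it)x}$ on $\Gamma$. Also $|z|\le C\sqrt L\,N$, and $a\sqrt L\lesssim\eta$. Proposition 1(iii) gives

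$$\Psi(\theta+it)/\Phi(\theta+it)=e^\vartheta\big(Ee^{z(Y-Y')}\big)^k.$$

The logarithm of the right-hand side has modulus at most

$$CL^2A^2/n+C\max|z(Y-Y')|^4+CkE|z(Y-Y')|^2.\tag{17}$$

The first term is at most $\varepsilon$, because $L^2/n=\varepsilon\eta^2$. The other two are $\lesssim L^2/M^2+ML/n=2\varepsilon$.

If in addition $|t|\le1/s_x$, then $|t|\le C\lambda/\sigma_n$ by (15), and we may instead take $z=(\theta+it)x$. The last two terms of (17) are then at most $C(\theta+|t|)^4s_x^4$ and $CkL/n\le C\varepsilon$. Together with (14), this proves (16) for resonant $t$. The case $t=0$ gives $\Psi(\theta)\le2\Phi(\theta)$. For nonresonant $t$, (16) now follows from (14), with a smaller $c$, because $e^{-c\lambda^2}\le\varepsilon$.

*Step 3: inversion.* For integer $b$,

$$P(S\ge b)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Phi(\theta+it)e^{-(\theta+it)b}}{1-e^{-\theta-it}}\,dt,$$

and similarly for $T$. The denominator has modulus at least $c(\theta+|t|)$.

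The function $\rho$ is even and subadditive, being a multiple of the $L^2$ norm of $e^{it(x-x')}-1$. If $t_0$ minimizes $\rho$ on an interval of length $1/s_x$, then (15) gives $2\rho(t)\ge\rho(t-t_0)\ge c\sigma_n|t-t_0|$ on that interval. So the integral of $e^{-c\rho^2}$ over the interval is at most $C/\sigma_n$. Summing over intervals,

$$\int_{1/s_x<|t|\le\pi}e^{-c\rho(t)^2}\frac{dt}{|t|}\le C\tau\log(4s_x)\lesssim\frac{\eta}{\theta\sigma_n}.$$

The factor $\eta$ absorbs the factor $\lambda^C$ in (16). On $|t|\le1/s_x$ we use (15) and $\theta\ge1/\sigma_n$. Altogether,

$$|P(T\ge b)-P(S\ge b)|\le C\big(\varepsilon+\tau^4(\theta\sigma_n)^4\big)\frac{e^{-\theta b}\Phi(\theta)}{\theta\sigma_n}.\tag{18}$$

*Step 4: choosing the tilt.* Let $b(\theta)=(\log\Phi)'(\theta)$. On $[0,\theta_*]$ its derivative lies between $\sigma_n^2/4$ and $2\sigma_n^2$. Hence

$$e^{-\theta b}\Phi(\theta)\le e^{-\theta^2\sigma_n^2/8}\qquad\text{for }b\ge b(\theta).\tag{19}$$

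Let $b\ge ES$ and $G=P(S\ge b)$. There are three cases.

If $b\le b(1/\sigma_n)$, take $\theta=1/\sigma_n$. The right-hand side of (18) is at most $C\varepsilon$ by (10), and $G\ge c$ by the Berry–Esseen theorem.

If $b=b(\theta)$ for some $\theta\in[1/\sigma_n,\theta_*]$, apply the Berry–Esseen theorem under the tilted law $P_\theta$. It gives

$$P_\theta(0\le S-b\le1/\theta)\ge\frac{c}{\theta\sigma_n}-C\tau\ge\frac{c}{2\theta\sigma_n},$$

because $\tau\theta\sigma_n=\theta s_x=o(1)$. Thus $G\ge ce^{-\theta b}\Phi(\theta)/(\theta\sigma_n)$. By (19) and Chernoff's bound, $(\theta\sigma_n)^4\le64\log^2G$. So (18) gives (11).

If $b>b(\theta_*)$, take $\theta=\theta_*$. By (19), the right-hand side of (18) is at most $e^{-3L}$.

The half-lines $(-\infty,b]$ with $b\le ES$ are handled by replacing $x$ with $-x$. Every remaining half-line of integers is the complement of one already treated. Its probability is at least $c$ by the Berry–Esseen theorem, while the error is at most $C\varepsilon$. ∎

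## 5. Path-dependent events

Fix $m\ge1$ and observe the walk at times $n,2n,\dots,mn$. Call a Borel function $g:\mathbb R^m\to[0,1]$ *admissible* if it is nondecreasing in some of its coordinates and nonincreasing in the others. An example is the exercise indicator of a discretely monitored down-and-in call,

$$g(y)=\mathbf 1\Big(\min_{i<m}y_i\le-b_-,\ y_m>b_+\Big).$$

For a process $Z$, define

$$d_{L,m}(S,Z)=\sup_{g\text{ admissible}}\left|\log\frac{Eg(S_n,\dots,S_{mn})+e^{-L}}{Eg(Z_n,\dots,Z_{mn})+e^{-L}}\right|.$$

Let $\mu_q$ and $\sigma_q^2$ be the mean and variance of $U_q$ in (2). They exist for every $F$. The first approximation below is a shifted compound Poisson law of the type used by Le Cam (1965). The second is analogous to the Gaussian replacement of small jumps in Asmussen and Rosiński (2001).

**Theorem 3.** *Let $F$ be arbitrary, $n$ large, and $L\ge\log n$. The following hold with constants depending only on $m$.*

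(i) *Let $q=n^{-1/2}$ and $Z_t=\mu_qt+\sum_{i\le N_t}(X_i-\mu_q)$, where $(N_t)$ is an independent Poisson process of rate 1. If $L\le c\sqrt n$, then $d_{L,m}(S,Z)\le C(L^2/n)^{1/4}$.*

(ii) *Let $CL/n\le q\le1/4$, and let $Z$ be the random walk with increment law $(1-q)N(\mu_q,\sigma_q^2)+qV_q$. Then $d_{L,m}(S,Z)\le C(L^3/(nq))^{1/2}$.*

A knock-in event is not monotone in the increments. The next lemma overcomes this by exchanging increments between adjacent periods, which moves one observed value and fixes all the others. Write $s=s_q$, $B^2=nqs^2+n\sigma_q^2$, and $\theta=\sqrt L/B$.

**Lemma 7.** *Suppose that $s>0$ and $nq\ge CL$, with $C$ sufficiently large. Take $m$ independent blocks of at most $n$ independent terms each. Assume that each block has at least $nq/2$ terms of law $V_q$ and at least $n/2$ terms of law $U_q$. Let $R_i$ be the sum of the first $i$ blocks. For admissible $g$, the function $H(y)=Eg(R+y)+e^{-L}$ satisfies*

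$$|\log H(y)-\log H(0)|\le C\theta(s+|y|_1),\qquad y\in\mathbb R^m.$$

*Proof.* Change one coordinate of $y$ at a time. With the other coordinates fixed, $g$ is a mixture of constants and indicators of half-lines. For coordinate $m$, condition on the first $m-1$ blocks and apply Lemma 1(ii) with $B/2$ in place of $B$.

For coordinate $i<m$, pair $\lceil nq/2\rceil$ terms of law $V_q$ and $\lceil n/2\rceil$ terms of law $U_q$ in block $i$ with terms of the same laws in block $i+1$. Condition on the unordered pairs and on all unpaired terms. This fixes $R_j$ for every $j\ne i$. It makes $R_i$ a constant plus a sum of independent fair choices, one from each pair.

If the pair differences are $\Delta_l$, the sum in Lemma 1(ii) equals $\frac12\sum_l\min(\Delta_l^2,s^2)$. Before conditioning, this is a sum of independent terms in $[0,s^2]$ with mean at least $cB^2$. By Chernoff's bound, it is at least $cB^2/2$ except with probability $e^{-cnq}\le e^{-2L}$. Apply Lemma 1(ii) conditionally. The exceptional event costs $O(1/n)=O(\theta s)$. ∎

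*Proof of Theorem 3.* Translates of admissible functions are admissible, so we may assume that $\mu_q=0$. If $s=0$, the central increments vanish. Then (i) follows from Lemma 2 and (ii) is trivial. So let $s>0$.

(i) Put $\alpha=(L^2/n)^{1/4}$. Then $\theta s\le\alpha$ and $\theta^2\sigma_q^2\le\alpha^2/\sqrt n$. In each period, the number of noncentral terms is binomial for $S$ and Poisson for $Z$. By Lemma 2, at a cost $CqL=C\alpha^2$, we may condition these numbers on common values $k_i\in\mathcal K$.

In period $i$, the walk $S$ then has $n-k_i$ central terms. The process $Z$ has an independent Poisson$(n-nq)$ number $J_i$ of them. Condition also on the $J_i$, which are all at least $n/2$ except with probability $e^{-cn}$. Put $\Delta=\sum_i|J_i-n+k_i|$.

Form $R$ in Lemma 7 from blocks with $k_i$ noncentral and $\min(n-k_i,J_i)$ central terms. Each of the two observed vectors has the law of $R+y$, for some $y$ independent of $R$ whose coordinates are sums of at most $\Delta$ central terms. For such a sum $\xi$ and $0\le ts\le1$, the inequality $e^{|v|}\le|v|+2\cosh v-1$ gives

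$$Ee^{t|\xi|}\le t\sigma_q\sqrt\Delta+2e^{t^2\sigma_q^2\Delta}-1\le\exp\big(t\sigma_q\sqrt\Delta+2t^2\sigma_q^2\Delta\big).$$

We combine this with Lemma 7, using Hölder's inequality for the upper bound and Jensen's inequality for the lower bound. In both cases,

$$|\log EH(y)-\log H(0)|\le C\big(\theta s+\theta\sigma_q\sqrt\Delta+\theta^2\sigma_q^2\Delta\big)\le C\alpha\big(1+\Delta/\sqrt n\big).$$

Since $|k_i-nq|\le4\sqrt n$, the variable $\Delta/\sqrt n$ has uniformly bounded exponential moments. Averaging over the $J_i$ proves (i).

(ii) We use the following theorem of Sakhanenko (1984). Suppose that independent centred variables $\xi_j$ satisfy $tE|\xi_j|^3e^{t|\xi_j|}\le E\xi_j^2$ for some $t>0$. Then they can be coupled with independent centred Gaussian variables $G_j$ of the same variances so that

$$E\exp\Big(ct\Big|\sum(\xi_j-G_j)\Big|\Big)\le1+t\Big(\sum E\xi_j^2\Big)^{1/2}.$$

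Central increments satisfy the hypothesis with $t=1/(2s)$. Give $S$ and $Z$ the same noncentral terms, and condition their numbers on values in $\mathcal K$. Couple the central sums in each period. The two observed vectors then differ by at most $CsL$ in each coordinate, except with probability $Ce^{-2L}$.

By monotonicity, $Eg(Z_n,\dots,Z_{mn})+e^{-L}$ therefore lies, up to $Ce^{-2L}$, between $H(-y)$ and $H(y)$ for a fixed vector $y$ with entries $\pm CsL$. Lemma 7 bounds the error by $C\theta sL\le C(L^3/(nq))^{1/2}$. ∎

**Remark 1.** Consider an admissible event of probability at least $n^{-\gamma}$, where $\gamma\ge1$, and a fixed tolerance $\kappa\in(0,1)$. Take $nq=C(\gamma\log n)^3/\kappa^2$ in Theorem 3(ii). For large $n$, replacing $S$ by $Z$ introduces a relative bias of at most $\kappa$, whatever $F$ is. Given $\mu_q$ and $\sigma_q$, one sample of the observed vector needs $m$ binomial variates, $m$ Gaussian variates, and on average $mnq$ draws from $V_q$. An importance sampler thus has to act on only polylogarithmically many variables.

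## 6. Sharpness: a binomial example

As in Meshalkin (1961), the obstruction is a binomial law. An accurate ID approximation must have nearly integer jumps and a nearly integer drift. The variance forces this drift to be at least 1, which produces an error in the fourth cumulant. We make this quantitative by applying the generator of the ID law to two nonnegative test functions.

*Proof of Theorem 2(ii).* Use the notation (3). By monotonicity in $L$, we may assume that $\eta\le1/8$. Let $S$ be binomial$(n,p)$, so that $ES=M$ and $np^2=\eta^2$. Let $Z$ be ID, and put $\kappa=d_L(S,Z)+n^{-3/4}$. Since $\varepsilon\ge n^{-2/3}$, it suffices to derive a contradiction from $\kappa\le\kappa_0\varepsilon$, where $\kappa_0$ is a small absolute constant.

*Step 1: removing large jumps.* Let $w=4\sqrt{ML}$. By Lemma 2 and (1), $P(|Z-M|>w)\le e^{-L}$. Realize $Z$ as the value at time 1 of a Lévy process. By Lévy's inequality, the symmetrized process leaves $[-2w,2w]$ by time 1 with probability at most $4e^{-L}$.

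Delete all jumps larger than $4w$ in modulus. This gives an ID variable $Z_*$ with $P(Z_*\ne Z)\le4e^{-L}$. The symmetrization of the new process obeys the same exit bound. By the strong Markov property, its modulus exceeds $6jw$ at time 1 with probability at most $(4e^{-L})^j$. Since $P(|Z_*-M|\le w)\ge1/2$, it follows that

$$P(|Z_*-M|>7jw)\le2(4e^{-L})^j,\qquad j\ge1.\tag{20}$$

By Bernstein's inequality, $S$ also satisfies (20).

*Step 2: transforms.* Put $\theta=L/(300w)=\eta/1200$. For $\operatorname{Re}\zeta=t\in[\theta,4\theta]$,

$$Ee^{\zeta(Z_*-M)}-Ee^{\zeta(S-M)}=\zeta\int e^{\zeta y}\big(P(Z_*>M+y)-P(S>M+y)\big)\,dy.$$

For $y\le7w$, (1) bounds the difference of tails by $2\kappa P(S>M+y)+6e^{-L}$. For larger $y$, use (20). We have $7wt\le L/10$, $e^{-3L/4}\le\kappa$, and $Ee^{t(S-M)}\ge1$. Therefore

$$|Ee^{\zeta Z_*}-Ee^{\zeta S}|\le C\kappa\,\frac{|\zeta|}t\,Ee^{tS}.$$

Let $\Lambda$ be the Lévy–Khintchine exponent of $Z_*$. It is entire, and $Ee^{\zeta Z_*}=e^{\Lambda(\zeta)}$. Since $S$ is integer valued, we obtain, for $t\in[\theta,4\theta]$,

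$$\Lambda(t)=n\log\big(1+p(e^t-1)\big)+O(\kappa),\qquad\Lambda(t+2\pi i)-\Lambda(t)=2\pi i\gamma+O(\kappa/\theta).\tag{21}$$

Here $\gamma$ is an integer. By continuity, it does not depend on $t$.

*Step 3: test functions.* Let $\mathcal Af$ be the generator of the truncated process applied to $f$ and evaluated at 0. It has the form

$$\mathcal Af=b_0f'(0)+\tfrac12\sigma_0^2f''(0)+\int\big(f(y)-f(0)-yf'(0)\big)\,\nu(dy),$$

where $\nu$ has bounded support. Thus $\mathcal Ae^{\zeta y}=\Lambda(\zeta)$. Also, $\mathcal Af\ge0$ whenever $f$ is smooth, nonnegative, and zero at 0.

Put $\mathcal J_2=\{0,1\}$ and $\mathcal J_4=\{-1,0,1,2\}$. For $k=2,4$, define

$$\phi_k(y)=\theta^{-k}\prod_{j\in\mathcal J_k}(e^{\theta y}-e^{\theta j})=\sum_{j=0}^kc_je^{j\theta y},\qquad f_k(y)=\phi_k(y)-\phi_k'(y)\frac{\sin2\pi y}{2\pi}.$$

Here $|c_j|\le C\theta^{-k}$. Outside $[-3,4]$ we have $\phi_k>0$ and

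$$|\phi_k'/\phi_k|\le\sum_{j\in\mathcal J_k}\big(\theta+|y-j|^{-1}\big)<2\pi,$$

so $f_k\ge0$ there. At every integer, $f_k=\phi_k\ge0$ and $f_k'=0$. On $[-3,4]$, $f_k''$ is bounded uniformly in $\theta$. Consequently, for an absolute constant $C$,

$$f_k(y)+Ce^{\theta y}(1-\cos2\pi y)\ge0\qquad\text{for all real }y,$$

with equality at 0. Apply $\mathcal A$ to this function. By (21), $\mathcal A(e^{j\theta y}\sin2\pi y)=2\pi\gamma+O(\kappa/\theta)$ for $1\le j\le4$, and $\mathcal A(e^{\theta y}(1-\cos2\pi y))=O(\kappa/\theta)$. Hence

$$\gamma\,\phi_k'(0)\le n\sum_{j=0}^kc_j\log\big(1+p(e^{j\theta}-1)\big)+C\kappa\theta^{-k}.$$

Expand the logarithms in powers of $p$. The quantity $\sum_jc_j(e^{j\theta}-1)^l$ is the $l$th forward difference of $\phi_k$ at 0. It equals 0 for $l=1$ and $\phi_k(2)$ for $l=2$. It is bounded for $l=3$ because $\phi_k$ is bounded on $[0,3]$, and it is at most $C\theta^{-4}(5\theta)^l\le C$ in modulus for $l\ge4$. Since $np^2=\eta^2$,

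$$\gamma\,\phi_k'(0)\le-\tfrac12\eta^2\phi_k(2)+C\eta^2p+C\kappa_0\eta^{4-k}.\tag{22}$$

For $k=2$, we have $\phi_2'(0)<0$ and $\phi_2(2)\ge2$. The right-hand side of (22) is negative when $\kappa_0$ is small and $n$ is large. So $\gamma>0$, and hence $\gamma\ge1$.

For $k=4$, we have $\phi_4'(0)\ge1$ and $\phi_4(2)=0$. Now (22) gives $1\le Cp+C\kappa_0$, which is false for small $\kappa_0$ and large $n$. ∎

*Proof of Theorem 2(iii).* If $L_n=o(\sqrt n)$, apply Theorem 3(i) with $m=1$ and $L=\max(L_n,\log n)$. The variable $Z_n$ in that theorem is ID, so $\psi(n,L_n)\to0$. Otherwise, there is $c_1\in(0,1]$ with $L_n\ge c_1\sqrt n$ along a subsequence. By monotonicity and part (ii), $\psi(n,L_n)\ge c\,c_1^{4/3}$ for all large $n$ in that subsequence. ∎

## References

ARAK, T. V. (1981). On the convergence rate in Kolmogorov's uniform limit theorem. I, II. *Theory Prob. Appl.* **26**, 219–239, 437–451.

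ARAK, T. V. AND ZAITSEV, A. YU. (1988). *Uniform Limit Theorems for Sums of Independent Random Variables* (Proc. Steklov Inst. Math. **174**). American Mathematical Society, Providence, RI.

ASMUSSEN, S. AND ROSIŃSKI, J. (2001). Approximations of small jumps of Lévy processes with a view towards simulation. *J. Appl. Prob.* **38**, 482–493.

BLANCHET, J. H. AND LIU, J. (2008). State-dependent importance sampling for regularly varying random walks. *Adv. Appl. Prob.* **40**, 1104–1128.

CHANG, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.* **113**, 399–419.

CHEN, B., BLANCHET, J., RHEE, C.-H. AND ZWART, B. (2019). Efficient rare-event simulation for multiple jump events in regularly varying random walks and compound Poisson processes. *Math. Operat. Res.* **44**, 919–942.

CRAMÉR, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.* **736**, 5–23.

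DENISOV, D., DIEKER, A. B. AND SHNEER, V. (2008). Large deviations for random walks under subexponentiality: the big-jump domain. *Ann. Prob.* **36**, 1946–1991.

ESSEEN, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitsth.* **9**, 290–308.

FÉRAY, V., MÉLIOT, P.-L. AND NIKEGHBALI, A. (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer, Cham.

FERBER, A., JAIN, V. AND ZHAO, Y. (2022). On the number of Hadamard matrices via anti-concentration. *Combin. Prob. Comput.* **31**, 455–477.

GÖTZE, F. AND ZAITSEV, A. YU. (2021). Convergence to infinite dimensional compound Poisson distributions on convex polyhedra. arXiv:2109.11845.

GÖTZE, F., ELISEEVA, YU. S. AND ZAITSEV, A. YU. (2015). Arak inequalities for concentration functions and the Littlewood–Offord problem. arXiv:1506.09034.

HAHN, M. G. AND KLASS, M. J. (1997). Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound. *Ann. Prob.* **25**, 1451–1470.

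HALÁSZ, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* **8**, 197–211.

KLASS, M. J. AND NOWICKI, K. (2007). Uniformly accurate quantile bounds via the truncated moment generating function: the symmetric case. *Electron. J. Prob.* **12**, 1276–1298.

KOLMOGOROV, A. N. (1956). Two uniform limit theorems for sums of independent random variables. *Theory Prob. Appl.* **1**, 384–394.

LE CAM, L. (1965). On the distribution of sums of independent random variables. In *Bernoulli, Bayes, Laplace*, eds J. Neyman and L. Le Cam, Springer, New York, pp. 179–202.

MESHALKIN, L. D. (1961). On the approximation of distribution functions of sums by infinitely divisible laws. *Theory Prob. Appl.* **6**, 233–252.

MUROGA, S., TODA, I. AND TAKASU, S. (1961). Theory of majority decision elements. *J. Franklin Inst.* **271**, 376–418.

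MURTHY, K. R. A., JUNEJA, S. AND BLANCHET, J. (2014). State-independent importance sampling for random walks with regularly varying increments. *Stoch. Systems* **4**, 321–374.

NAGAEV, A. V. (1969). Integral limit theorems for large deviations when Cramér's condition is not fulfilled. I, II. *Theory Prob. Appl.* **14**, 51–64, 193–208.

PRESMAN, E. L. (1983). Approximation of binomial distributions by infinitely divisible ones. *Theory Prob. Appl.* **28**, 393–403.

ROZOVSKII, L. V. (1989). Probabilities of large deviations of sums of independent random variables with common distribution function in the domain of attraction of the normal law. *Theory Prob. Appl.* **34**, 625–644.

SAKHANENKO, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)* **3**, 4–49 (in Russian).
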